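\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Mass transportation for a minimum of smooth functions:\\ the rank of the mixed Hessian replaces the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Monge--Kantorovich problem in arbitrary dimensions for a cost $c=\min\{c_1,\ldots,c_p\}$ with smooth $c_i$. Let $k$ be the largest rank of the mixed Hessian of $c$. We prove that, up to an error $\ep$ and for all marginals at once, the problem reduces to a concave extremal problem in at most $\ep^{-k-o(1)}$ variables. No non-degeneracy is assumed. A reduction of this kind always needs at least a constant times $\ep^{-k/2}$ variables, and this order suffices when the rank is constant. Points where the rank drops can almost double the exponent, so the general bound $k$ is asymptotically sharp. As consequences we obtain almost optimal plans concentrated on few products, and convergence rates for empirical and entropic transportation costs whose exponents do not depend on the dimensions. The reduction extends to any number of marginals.
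\end{abstract}

\section{Introduction}

Let $\mu,\nu$ be probability measures on compact sets $X\subset\R^{d_1}$, $Y\subset\R^{d_2}$, let $\Pi(\mu,\nu)$ be the set of their couplings, and let $c$ be a continuous function on $X\times Y$. The Monge--Kantorovich problem consists in finding
\begin{equation}\label{MK}
K(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi .
\end{equation}

Kolesnikov and Lysenko \cite{KL} studied atomless marginals on the line and a cost equal to a non-degenerate minimum of $n$ affine functions. They showed that every solution lives on at most $n$ products $I_i\times J_i$, so that (\ref{MK}) becomes finite-dimensional. Their motivation was that such minima approximate all concave costs. A finite-dimensional reduction is available, in any dimension, for every cost
\begin{equation}\label{sep}
\tilde c(x,y)=\min_{1\le i\le n}\bigl(f_i(x)+g_i(y)\bigr).
\end{equation}
These are the hedonic costs of \cite{CMN} with $n$ goods, or the functions of Barvinok rank at most $n$ (see \cite{DSS}). How useful the reduction is for a general cost thus depends on one question: how many terms in (\ref{sep}) are needed to approximate $c$ within $\ep$? We denote this number by $S(\ep)$.

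The general upper bounds known to us for related quantities depend on the dimension $d$. This is so for approximation by mixtures of $n$ product measures \cite{SC}. For smooth costs and $d\ge5$, empirical transportation costs converge at the rate $N^{-2/d}$ \cite{MN}, where $d$ may be taken to be $\min(d_1,d_2)$ \cite{HSM}. For marginals with bounded densities, entropic regularization changes the value by at most $\frac d2\ep\log(1/\ep)+O(\ep)$ \cite{CPT}. The rank of the mixed Hessian $D^2_{xy}c$ has been used in the opposite direction. A large rank forces optimal plans to be thin \cite{MPW,P}, and gives lower bounds for the entropic error \cite{NP} and for communication in distributed computation \cite{Ab}.

We study problem (\ref{MK}) for
\begin{equation}\label{cost}
c=\min\{c_1,\ldots,c_p\},\qquad c_i\in C^\infty .
\end{equation}
Such a cost becomes concave after subtracting a multiple of $|x|^2+|y|^2$, which does not affect the solutions. Let $k$ be the largest rank of $D^2_{xy}c$ on the smooth pieces of $c$. The costs of \cite{KL} have $k=0$. Our main result is
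$$
C^{-1}\ep^{-k/2}\le S(\ep)\le \ep^{-k-o(1)},
$$
whatever $d_1$ and $d_2$ are. The lower exponent is attained whenever the rank is constant. The upper exponent cannot be replaced by $ak$ with any $a<1$, even for polynomials of degree four. The upper bound is also proved for $m\ge2$ marginals.

We stress that a small rank does not mean that $c$ depends on few coordinates, since the degenerate directions in $x$ may turn with $y$ and vice versa. The main difficulty is the set where the rank drops: it can be very irregular, and it can carry the whole optimal plan. In this respect the result is a relative of Sard's theorem, and like that theorem it fails for any fixed finite smoothness. We borrow Yomdin's idea of replacing a smooth function by its Taylor polynomials on small cubes \cite{YC}. Lemma \ref{cover} is inspired by the Yomdin--Gromov parametrization \cite{Gr}.

\section{Results}

We assume that $X$ and $Y$ are the closures of their interiors, and that the functions $c_i$ in (\ref{cost}) are smooth near $X\times Y$. We extend them to smooth compactly supported functions. The closed cube with centre $z$ and side $2\rho$ is denoted by $Q(z,\rho)$. Positive constants $C$ may change from line to line, and never depend on $\ep$.

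\begin{definition}
A function of $z=(x_1,\ldots,x_m)$, $x_\alpha\in\R^{d_\alpha}$, is \emph{separable} if it has the form $\sum_\alpha f_\alpha(x_\alpha)$. We let $S(\ep)$ be the least $n$ for which there is a function (\ref{sep}), with continuous $f_i,g_i$, such that $c\le\tilde c\le c+\ep$ on $X\times Y$. We set
$$
\omega(c)=\limsup_{\ep\to0}\frac{\log S(\ep)}{\log(1/\ep)} .
$$
\end{definition}

\begin{definition}
Let $G_i$ be the interior of $\{z\in X\times Y: c(z)=c_i(z)\}$. The \emph{rank} $k$ of the cost (\ref{cost}) is the largest rank of $D^2_{xy}c_i(z)$ over all $i$ and all $z\in G_i$. We say that $c$ has \emph{constant rank} if the rank of each $D^2_{xy}c_i$ is constant near $X\times Y$.
\end{definition}

In a finite closed cover of a ball some member has interior points. Hence the sets $\overline{G_i}$ cover $X\times Y$.

\begin{example}\label{dist}
A minimum of affine functions has rank $0$. If $X,Y\subset\R^d$ are disjoint, the cost $|x-y|$ has constant rank $d-1$, because the kernel of its mixed Hessian is spanned by $x-y$.
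\end{example}

We use semialgebraic sets of \emph{bounded complexity}, that is, sets described by a bounded number of polynomials of bounded degree with arbitrary coefficients. The following standard facts hold uniformly for such sets (see \cite{vdD} and, for the last one, \cite[Ch.~5]{YC}).
\begin{itemize}
\item First-order definitions preserve bounded complexity, and a semialgebraic family of non-empty sets has a semialgebraic selection.
\item A set splits into a bounded number of semialgebraic $C^r$ submanifolds, on each of which a given semialgebraic map is $C^r$.
\item Closures and semialgebraic maps do not raise dimension, and $\dim(\overline U\setminus U)<\dim U$ for $U\neq\emptyset$.
\item A subset of a fixed cube of dimension at most $q$ has an $\eta$-net of at most $C\eta^{-q}$ points for $0<\eta<1$.
\end{itemize}

The next notion substitutes for a piece of a leaf of the field of subspaces $\ker\Lambda(z)$. This field may be singular and need not be integrable.

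\begin{definition}\label{plaque}
Fix an integer $r\ge2$. Let $\cZ\subset\R^L$, and let $\Lambda(z)$ be a $q\times L$ matrix with polynomial entries. A polynomial map $\Phi\colon\R^e\to\R^L$ is a \emph{plaque} for $(\cZ,\Lambda)$ if
\begin{itemize}
\item[1)] $\Phi(0)\in\cZ$, and $F(\Phi(t))=O(|t|^r)$ as $t\to0$ for every polynomial $F$ vanishing on $\cZ$;
\item[2)] for every $i\le e$ one has $\Lambda(\Phi(t))\,\partial_i\Phi(t)=O(|t|^r)$ as $t\to0$ in the subspace $t_1=\cdots=t_{i-1}=0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{cover}
Let $\cZ\subset Q(0,C_0)$ be a compact semialgebraic set of dimension at most $e$. Let $0<\theta,\eta<1/2$ and $\theta^r\le\eta$. Then there are at most
$$
C\bigl(\theta^{-1}\log(1/\eta)\bigr)^e\eta^{-q}
$$
plaques $\Phi\colon\R^e\to\R^L$, with degrees and coefficients bounded by $C$, such that every point of $\cZ$ is within $C\eta$ of one of the sets $\Phi([-\theta,\theta]^e)$. The constant depends only on $C_0,L,e,q,r$, the complexity of $\cZ$ and the degree of $\Lambda$.
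\end{lemma}

\begin{proof}
We use induction on $e$, for all $L$ simultaneously. If $e\le q$, take constant maps with values in an $\eta$-net of $\cZ$. Let $e>q$. Compact subsets of $\cZ$ of bounded complexity and dimension less than $e$ are covered by the inductive hypothesis, using plaques that do not depend on $t_1$.

Every $e$-dimensional subspace meets $\ker\Lambda(z)$ non-trivially. So, apart from one subset of the kind just described, $\cZ$ consists of a bounded number of $e$-dimensional $C^{r+1}$ manifolds, each carrying a semialgebraic $C^r$ tangent field $v$ with $|v|=1$ and $\Lambda v=0$. Fix such a manifold $M$. Put $v_0(z)=z$, and let $v_j$ be the derivative of $v_{j-1}$ along $v$. Denote the coordinates of $v_j$ by $v_{j,i}$, and set
$$
\lambda(z)=\max_{1\le j\le r}\ \max_{i}|v_{j,i}(z)|^{1/j}\ \ge L^{-1/2}.
$$
If $U$ is open in $M$ and a maximal forward trajectory in $U$ exists only for a finite time, then it converges to a point of $\overline U\setminus U$, because its speed is bounded.

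\emph{Points with $\lambda(z)>1/\eta$.} Such a point lies in one of the sets $U=\{|v_{j,i}|>\eta^{-j}\}$. Suppose that a trajectory of $v$ stays in $U$ for a time $T$. The $j$th finite difference of its $i$th coordinate with step $T/j$ has modulus at most $2^jC_0$, and at least $(T/j)^j\eta^{-j}$ by the mean value theorem. Thus $T\le C\eta$, and $z$ is within $C\eta$ of $\overline U\setminus U$. The inductive hypothesis applies to the closure of this set.

\emph{Points with $\lambda(z)\le1/\eta$.} Choose an integer power $\rho$ of $2$ with $1/2<\rho\lambda(z)\le1$, and put $\theta'=2^{-r-1}\theta$. For some $j\ge1$, some $i$ and some integer $l$ with $|l|\le C/\theta$, the point $z$ lies in the open subset $U$ of $M$ defined by
$$
\max_{1\le j'\le r}\max_{i'}\rho^{j'}|v_{j',i'}|<2,\qquad
\rho^j|v_{j,i}|>2^{-r},\qquad
|\rho^{j-1}v_{j-1,i}-l\theta'|<\theta' .
$$
There are at most $C\theta^{-1}\log(1/\eta)$ such sets. Fix one of them, and define on it the bounded map
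$$
\cJ(z)=\bigl(\rho^jv_j(z)/j!\bigr)_{0\le j\le r}\in(\R^L)^{r+1}.
$$
Let $\cZ'$ be the closure of $\overline{\cJ(U)}\setminus\cJ(U)$. Then $\dim\cZ'<e$. For $a=(a_0,\ldots,a_r)$ write $a(\tau)=\sum_j a_j\tau^j$, and put $\Lambda'(a)\dot a=\Lambda(a_0)\dot a_0$. Apply the inductive hypothesis to $(\cZ',\Lambda')$. To each resulting plaque $\Psi=(\Psi_0,\ldots,\Psi_r)$ associate the map
$$
\Phi(t_1,t')=\sum_{j=0}^r t_1^j\,\Psi_j(t'),\qquad t'\in\R^{e-1}.
$$

Let us check that $\Phi$ is a plaque. Clearly $\Phi(0)\in\overline U\subset\cZ$. If $a\in\cJ(U)$, then $a(\tau)$ is the Taylor polynomial of a trajectory of $\rho v$. Let $F$ be a polynomial vanishing on $\cZ$. The coefficients of $1,\tau,\ldots,\tau^{r-1}$ in $F(a(\tau))$ and in $\Lambda(a(\tau))\frac{d}{d\tau}a(\tau)$ are then polynomials in $a$ that vanish on $\cJ(U)$, and hence on $\cZ'$. After the substitution $a=\Psi(t')$ they become $O(|t'|^r)$. This proves 1), and also 2) for $i=1$. For $i>1$, condition 2) follows from the same condition for $\Psi$, since $\Phi(0,t')=\Psi_0(t')$.

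Finally, let $z\in U$, and let $\zeta\colon[0,T)\to U$ be the maximal trajectory of $\rho v$ starting at $z$. The derivative of $\rho^{j-1}v_{j-1,i}$ along $\zeta$ has constant sign and modulus greater than $2^{-r}$. Hence $T\le\theta$. Let $a$ be a limit point of $\cJ(\zeta(\tau))$ as $\tau\to T$. Since $a_0\notin U$, we have $a\in\cZ'$. Expand $\zeta(0)$ by Taylor's formula at the time $\tau$ and pass to the limit. As $\zeta^{(r)}$ is bounded, we get
$$
|z-a(-T)|\le C\theta^r\le C\eta .
$$
The point $a$ is within $C\eta$ of some $\Psi(t')$ with $t'\in[-\theta,\theta]^{e-1}$. So $z$ is within $C\eta$ of $\Phi(-T,t')$.
\end{proof}

The next two lemmas are stated for $m\ge2$ groups of variables, $z=(x_1,\ldots,x_m)\in\R^D$. For a function $h$, let $H_\alpha(h)$ be the part of its Hessian whose rows correspond to the coordinates of $x_\alpha$ and whose columns correspond to all the other coordinates. For $m=2$ these matrices are $D^2_{xy}h$ and its transpose.

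Let $P$ be a polynomial. In each $H_\alpha=H_\alpha(P)$ choose a square submatrix $B_\alpha$ of order $j_\alpha\ge0$, and put $\delta_\alpha=\det B_\alpha$. A minor of order zero equals $1$. Let $U_\alpha$ consist of the chosen columns of $H_\alpha$, and $V_\alpha$ of the chosen rows. Define
\begin{equation}\label{Lambda}
\Lambda(z)\dot z=\bigl(U_\alpha(z)^T\dot x_\alpha\bigr)_{\alpha\le m}\in\R^q,\qquad q=j_1+\cdots+j_m .
\end{equation}
We show that $P$ is almost separable near the whole product of the projections of a plaque.

\begin{lemma}\label{goursat}
Let $0<\kappa\le1$, $\theta=\ep^{1/r}$ and $\sigma=\ep\kappa^2$. Let a polynomial map $\Phi=(\Phi_1,\ldots,\Phi_m)$ satisfy condition 2) of Definition \ref{plaque} for (\ref{Lambda}), and put $z^0=\Phi(0)$. Suppose that the degrees and coefficients of $P$ and $\Phi$ are bounded by $C_0$, and that for every $\alpha$
\begin{itemize}
\item[1)] $|\delta_\alpha(z^0)|\ge\kappa$;
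\item[2)] the minors of $H_\alpha$ of order $j_\alpha+1$ and their first derivatives are bounded by $C_0\sigma^r$ on $Q(z^0,\theta)$.
\end{itemize}
Then, for $\ep<1/C$, there is a separable polynomial $P_0$ such that $W=P-P_0$ satisfies $|W|+|\nabla W|\le C\ep$ on $\prod_\alpha\Phi_\alpha([-\theta,\theta]^e)$. The constant depends only on $C_0,D,e,r$.
\end{lemma}

\begin{proof}
Set $P_0(z)=\sum_\alpha P(x_1^0,\ldots,x_\alpha,\ldots,x_m^0)-(m-1)P(z^0)$. We first work at the much smaller scale $\sigma$.

Take $t^1,\ldots,t^m\in[-\sigma,\sigma]^e$. Join each of these points to $0$ by bringing its first coordinate to zero, then the second, and so on. Combine these broken lines into one path of length at most $C\sigma$, parametrized by length. Let $z(\tau)=(x_1(\tau),\ldots,x_m(\tau))$ be its image under $\Phi$. The polynomials in condition 2) of Definition \ref{plaque} have bounded coefficients and no terms of degree less than $r$. Therefore
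$$
|\dot z|\le C,\qquad |\Lambda(z)\dot z|\le C\sigma^r .
$$
All the points $(x_1(\tau_1),\ldots,x_m(\tau_m))$ are within $C\sigma$ of $z^0$. For small $\ep$ they lie in $Q(z^0,\theta)$ and satisfy $|\delta_\alpha|\ge\kappa/2$. At these points write
\begin{equation}\label{schur}
H_\alpha=U_\alpha B_\alpha^{-1}V_\alpha+R_\alpha .
\end{equation}
By the Schur complement formula, every non-zero entry of $R_\alpha$ is, up to sign, a minor of order $j_\alpha+1$ divided by $\delta_\alpha$. Thus $|R_\alpha|\le C\sigma^r/\kappa$ and $|\nabla R_\alpha|\le C\sigma^r/\kappa^2$.

Consider the row vectors
$$
a_\alpha(\tau_1,\ldots,\tau_m)=\dot x_\alpha(\tau_\alpha)^T\,H_\alpha\bigl(x_1(\tau_1),\ldots,x_m(\tau_m)\bigr),
$$
and let $\Theta=\max_\alpha\sup|a_\alpha|$, the corners of the path being excluded. On the diagonal $\tau_1=\cdots=\tau_m$, formula (\ref{schur}) gives $|a_\alpha|\le C\sigma^r/\kappa$.

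Let $\beta\ne\alpha$. Complete $\dot x_\beta(\tau_\beta)$ by zeros to a vector $\xi$ indexed by the columns of $H_\alpha$. Third derivatives are symmetric, so the $\tau_\beta$-derivative of the entry of $a_\alpha$ that corresponds to a coordinate $w$ equals $\dot x_\alpha^T(\partial_wH_\alpha)\xi$. Now differentiate (\ref{schur}). Every term coming from the triple product contains either the factor $\dot x_\alpha^TU_\alpha$, which is a part of $a_\alpha$, or the factor $V_\alpha\xi$, which is a part of $a_\beta^T$. Hence
$$
|\partial_{\tau_\beta}a_\alpha|\le C\kappa^{-2}(\Theta+\sigma^r).
$$
Integrating from the diagonal with $\tau_\alpha$ fixed, we obtain
$$
\Theta\le C\sigma^r/\kappa+C\sigma\kappa^{-2}(\Theta+\sigma^r).
$$
Since $\sigma\kappa^{-2}=\ep$ is small, $\Theta\le C\sigma^r/\kappa$.

The vector $\nabla_{x_\alpha}W$ vanishes when $x_\beta=x_\beta^0$ for all $\beta\ne\alpha$, and its $\tau_\beta$-derivative is a part of $a_\beta^T$. So the polynomial map
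$$
G(t^1,\ldots,t^m)=\nabla W\bigl(\Phi_1(t^1),\ldots,\Phi_m(t^m)\bigr)
$$
is bounded by $C\sigma\Theta\le C\ep\sigma^r$ on $[-\sigma,\sigma]^{me}$. Its degree is bounded, so by equivalence of norms its coefficients of degree at most $r$ are bounded by $C\ep$. Its other coefficients are bounded by $C$. Consequently $|G|\le C\ep+C\theta^r\le C\ep$ on $[-\theta,\theta]^{me}$. The bound for $W$ follows by integration, since $W(z^0)=0$.
\end{proof}

\begin{lemma}\label{products}
Let $h\in C_c^\infty(\R^D)$. Let $E$ be a bounded set on which, for every $\alpha$, the minors of $H_\alpha(h)$ of order $k_\alpha+1$ vanish with all their derivatives. Put $\bar k=k_1+\cdots+k_m$. Then, for every $\gamma>0$ and all sufficiently small $\ep$, the set $E$ is covered by at most $\ep^{-\bar k/2-\gamma}$ bounded products $A_1\times\cdots\times A_m$, on each of which $h$ differs from a separable polynomial by at most $\ep$.
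\end{lemma}

\begin{proof}
Fix an integer $r\ge2$ with $2D/r<\gamma$, and put $\theta=\ep^{1/r}$. Define integers by
$$
n_0=1,\qquad n_l'=n_l+r(n_l+1),\qquad b_l=(n_l+1)n_l',\qquad n_{l+1}=r^2(2b_l+1),
$$
and let $s=n_{\bar k+1}+2$. These numbers do not depend on $\ep$. Cover $E$ by $C\theta^{-D}$ cubes $Q(z_*,\theta)$ with $z_*\in E$, and fix one of them. Let $P$ be the Taylor polynomial of $h$ of degree $s$ at $z_*$. Its coefficients are bounded uniformly in $z_*$, and $|h-P|\le C\theta^s\le C\ep$ on the cube. The minors of $H_\alpha=H_\alpha(P)$ and of $H_\alpha(h)$ have the same derivatives at $z_*$ up to order $n_{\bar k+1}$.

\emph{Choice of the minors.} For $0\le l\le\bar k+1$, let $j_\alpha(l)$ be the largest $j\le k_\alpha$ with the following property: some minor of $H_\alpha$ of order $j$ has a derivative of order at most $n_l$ whose modulus at $z_*$ is at least $\ep^{n_l}$. The value $j=0$ always qualifies, and $j_\alpha(l)$ does not decrease with $l$. So there is $l\le\bar k$ with $j_\alpha(l)=j_\alpha(l+1)$ for all $\alpha$.

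Fix this $l$, put $j_\alpha=j_\alpha(l)$, and choose minors $\delta_\alpha$ of order $j_\alpha$ that have the above property at level $l$. Set $\kappa=\ep^{b_l}$ and $\sigma=\ep\kappa^2$. All derivatives up to order $n_{l+1}$ of the minors of order $j_\alpha+1$ are at most $\ep^{n_{l+1}}$ in modulus at $z_*$. For $j_\alpha=k_\alpha$ this follows from the assumption on $E$. By Taylor's formula, these minors and their first derivatives are bounded on $Q(z_*,3\theta)$ by
\begin{equation}\label{small}
C\theta^{n_{l+1}}=C\sigma^r .
\end{equation}

\emph{Moving off the singular set.} We claim that every $z\in Q(z_*,\theta)$ is within $C\ep$ of the set
$$
\cZ=\{z'\in Q(z_*,2\theta): |\delta_\alpha(z')|\ge\kappa\ \text{ for all }\alpha\}.
$$
Expand the chosen derivative of $\delta_\alpha$ at $z_*$ about the point $z$, with remainder $O(\theta^{r(n_l+1)})=O(\ep^{n_l+1})$. It follows that some derivative of $\delta_\alpha$ of an order $o_\alpha<n_l'$ has modulus at least $\ep^{n_l}/C$ at $z$.

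Let $T_\alpha$ be the Taylor polynomial of $\delta_\alpha$ of degree $o_\alpha$ at $z$, and put $\rho=\ep^{n_l+1}$. Then $\max|T_\alpha|\ge\ep^{n_l}\rho^{o_\alpha}/C$ on $Q(z,\rho)$. For polynomials of bounded degree on a cube, the uniform norm of a product is comparable to the product of the norms, by scaling and compactness. So there is one point $z'\in Q(z,\rho)$ at which every $|T_\alpha|$ is comparable to its maximum. For small $\ep$ we get
$$
|\delta_\alpha(z')|\ge\ep^{n_l}\rho^{o_\alpha}/C-C\rho^{o_\alpha+1}\ge\rho^{o_\alpha+1}\ge\rho^{n_l'}=\kappa ,
$$
which proves the claim.

\emph{The products.} Apply Lemma \ref{cover} to $\cZ$ and the matrix (\ref{Lambda}), with $e=D$, $q\le\bar k$ and $\eta=\sqrt\ep$. For each plaque $\Phi$, let $A_\alpha$ be the $C\sqrt\ep$-neighbourhood of $\Phi_\alpha([-\theta,\theta]^D)$, intersected with the $\alpha$th factor of $Q(z_*,\theta)$. By the claim, the products $\prod_\alpha A_\alpha$ cover the cube.

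By (\ref{small}), Lemma \ref{goursat} applies to each plaque. The second derivatives of $W=P-P_0$ are bounded, so $|W|\le C\ep$ on $\prod_\alpha A_\alpha$, and therefore $|h-P_0|\le C\ep$ there. The total number of products over all the cubes is at most
$$
C\,\ep^{-\bar k/2-2D/r}\log^D(1/\ep).
$$
It remains to replace $\ep$ by $\ep/C$.
\end{proof}

We return to two variables. When the rank is constant, a separable function can touch the cost along a submanifold of codimension $k$, which halves the exponent. The idea is related to the use of Minty's parametrization in \cite{MPW}.

\begin{lemma}\label{regular}
Let $h$ be smooth, and let $D^2_{xy}h$ have rank $k$ at all points near $(x_0,y_0)$. Then, on a fixed product neighbourhood of this point and for every $\ep\in(0,1)$, there are at most $C\ep^{-k/2}$ bounded separable functions whose minimum lies between $h$ and $h+\ep$.
\end{lemma}

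\begin{proof}
The case $k=0$ is trivial. After affine changes of $x$ and of $y$, and after subtracting a separable function, we may assume that $(x_0,y_0)=0$ and
$$
h=x'\cdot y'+O(|x|^3+|y|^3),\qquad x=(x',x''),\quad y=(y',y''),\quad x',y'\in\R^k .
$$
The functions $(x,\nabla_{x'}h,y'')$ are local coordinates. By the rank assumption, $\nabla_{x''}h$ does not depend on $y''$ in these coordinates. Hence, near the origin,
\begin{equation}\label{HJ}
\nabla_{x'}h(x,y)=\nabla_{x'}h(x,\tilde y)\ \Longrightarrow\ \nabla_xh(x,y)=\nabla_xh(x,\tilde y).
\end{equation}
For small $x$ and small $\zeta\in\R^k$, the function $w\mapsto h(x,(w,0))-\frac12|w-\zeta|^2$ has a unique small critical point $w=\zeta+x'+\cdots$. The dots stand for terms of second order. Let $F(x,\zeta)$ be the critical value, and put $\Gamma=F(x,\zeta)-h(x,y)$. Then
$$
\nabla_x\Gamma=\nabla_xh(x,(w,0))-\nabla_xh(x,y),\qquad \nabla_{x'}\Gamma=x'+\zeta-y'+\cdots .
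$$
So $\Gamma$ is strictly convex in $x'$ near the origin, and has a minimum point in $x'$ that depends smoothly on $(x'',y,\zeta)$. By (\ref{HJ}), the whole gradient $\nabla_x\Gamma$ vanishes at this point. The minimal value therefore does not depend on $x''$. Denote it by $-G(y,\zeta)$.

We have shown that the smooth function $F(x,\zeta)+G(y,\zeta)-h(x,y)$ is non-negative near the origin and vanishes when $\nabla_{x'}\Gamma=0$. For $(x,y)$ in a smaller neighbourhood, this equation has a small solution $\zeta(x,y)$. The function is then at most $C|\zeta-\zeta(x,y)|^2$. Let $\zeta$ run over a $\sqrt{\ep/C}$-net of a small ball in $\R^k$.
\end{proof}

The lower bounds come from the usual local construction of Kantorovich potentials.

\begin{lemma}\label{test}
Let the cost (\ref{cost}) have rank $k\ge1$. Then there exist a closed $k$-dimensional ball $A\subset X$, a set $B\subset Y$, a homeomorphism $T\colon B\to A$ and continuous functions $\varphi,\psi$ such that
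\begin{equation}\label{detach}
c(x,y)-\varphi(x)-\psi(y)\ge|x-T(y)|^2\quad\text{on }A\times B,
\end{equation}
with equality for $x=T(y)$.
\end{lemma}

\begin{proof}
Put the origin at a point of some $G_i$ where the rank is $k$. Restrict $x$ and $y$ to $k$-dimensional coordinate planes on which $D^2_{xy}c(0)$ is invertible. Let $\varphi(x)=\nabla_xc(0)\cdot x-L|x|^2$, with $L$ so large that $D^2_{xx}(c-\varphi)\ge2\,\mathrm{Id}$ near the origin. The equation $\nabla_x(c-\varphi)=0$ defines a local diffeomorphism $x=T(y)$. Set $\psi(y)=c(T(y),y)-\varphi(T(y))$, and take $A$ small and $B=T^{-1}(A)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $c$ be a cost of the form (\ref{cost}) of rank $k$.
\begin{itemize}
\item[1)] For every $\gamma>0$ and all sufficiently small $\ep$,
$$
C^{-1}\ep^{-k/2}\le S(\ep)\le\ep^{-k-\gamma}.
$$
In particular, $k/2\le\omega(c)\le k$.
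\item[2)] If $c$ has constant rank, then $S(\ep)\le C\ep^{-k/2}$, so $\omega(c)=k/2$.
\item[3)] For every $a<1$ there is a polynomial cost of degree four, of some rank $k$, with $\omega(c)>ak$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $h$ be $L$-Lipschitz, and let bounded functions $f_\alpha$ satisfy $\sum f_\alpha\ge h$ on a non-empty product $\prod A_\alpha$. Put
\begin{equation}\label{ext}
\tilde f_\alpha(x)=\inf_{x'\in A_\alpha}\bigl(f_\alpha(x')+L|x-x'|\bigr).
\end{equation}
These functions are continuous, $\tilde f_\alpha\le f_\alpha$ on $A_\alpha$, and $\sum\tilde f_\alpha\ge h$ everywhere.

The minors of $D^2_{xy}c_i$ of order $k+1$ vanish on the open set $G_i$, so they vanish with all their derivatives on $\overline{G_i}$. Apply Lemma \ref{products} to $h=c_i$ and $E=\overline{G_i}$, with $k_1=k_2=k$ and with $\ep/2,\gamma/2$ in place of $\ep,\gamma$. Add $\ep/2$ to each separable polynomial and extend it by (\ref{ext}). All the resulting functions majorize $c_i$, and hence $c$. At each point of $\overline{G_i}$ one of them is at most $c_i+\ep=c+\ep$. Taking all $i$ gives the upper bound in 1).

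For 2), use Lemma \ref{regular} and compactness in place of Lemma \ref{products}, for those $i$ with $G_i\ne\emptyset$.

\emph{Lower bound.} Suppose that $f+g\ge c$ everywhere, and $f+g\le c+\ep$ at the points $(x,y)$ and $(x',y')$. Then
\begin{equation}\label{two}
c(x,y')+c(x',y)\le c(x,y)+c(x',y')+2\ep .
\end{equation}
If $k\ge1$, $x=T(y)$ and $x'=T(y')$, then (\ref{detach}) and (\ref{two}) give $|x-x'|^2\le\ep$. So the $k$-dimensional ball $A$ is covered by $S(\ep)$ sets of diameter at most $\sqrt\ep$. This completes the proof of 1).

\emph{Proof of 3).} We use the exterior products with which Derksen and Makam \cite{DM} showed that the non-commutative rank of a space of matrices can be almost twice its rank. The volume estimate below is in the spirit of Gurvits' capacity \cite{Gu}.

Identify $\bigwedge^\ell\R^{2\ell+1}$ with $\R^d$, where $d=\binom{2\ell+1}{\ell}$. Let $X=[0,1]^d$ and $Y=[0,1]^d\times\mathcal B$, where $\mathcal B$ is a closed ball in $\bigwedge^{2\ell}\R^{2\ell+1}\cong\R^{2\ell+1}$ that contains $u\wedge v$ for all $u,v\in[0,1]^d$. Set
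$$
c\bigl(u,(v,b)\bigr)=|u\wedge v-b|^2 .
$$
The mixed Hessian is a sum of $2\ell+1$ matrices of rank at most one and of the matrix of the bilinear form $2\langle\xi,\dot u\wedge\dot v\rangle$, where $\xi=u\wedge v-b$. After a rotation, $\xi$ is a multiple of $e_1\wedge\cdots\wedge e_{2\ell}$. Therefore
\begin{equation}\label{rk}
k\le\binom{2\ell}{\ell}+2\ell+1 .
\end{equation}
The $j$th coordinate of $u\wedge v$ is $u^TM_jv$, where $M_j$ pairs, with signs, the complementary $\ell$-subsets of $\{1,\ldots,2\ell+1\}\setminus\{j\}$. It follows that
\begin{equation}\label{ds}
\sum_jM_jM_j^T=\sum_jM_j^TM_j=(\ell+1)\,\mathrm{Id}.
\end{equation}

Let $c\le\min_i(f_i+g_i)\le c+\ep$. We may assume that $\min f_i=0$, and then $g_i\ge0$. Put
$$
U_i=\{u: f_i(u)\le\ep\},\qquad V_i=\{v: g_i(v,b)\le\ep\ \text{ for some } b\}.
$$
Since $c=0$ for $b=u\wedge v$, the products $U_i\times V_i$ cover $[0,1]^{2d}$. Let $u,u'\in U_i$ and $v,v'\in V_i$. Both $u\wedge v$ and $u'\wedge v$ are within $\sqrt{2\ep}$ of the same $b$, and similarly for $v'$. Hence
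$$
|(u-u')\wedge(v-v')|^2\le32\ep .
$$
Suppose that $U_i\times V_i$ has positive volume, and average this inequality over independent uniformly distributed points. Let $s_j,t_l$ be the eigenvalues of the covariance matrices of $U_i,V_i$, and let $u_j,v_l$ be orthonormal eigenvectors. By (\ref{ds}), the array $|u_j\wedge v_l|^2$ has all row and column sums equal to $\ell+1$. The inequality of arithmetic and geometric means gives
$$
8\ep\ge\sum_{j,l}s_jt_l|u_j\wedge v_l|^2\ge d(\ell+1)\Bigl(\prod_js_j\prod_lt_l\Bigr)^{1/d}.
$$
By Chebyshev's inequality, half of the volume of $U_i$ lies in an ellipsoid with semi-axes $\sqrt{2ds_j}$, and likewise for $V_i$. So the volume of $U_i\times V_i$ is at most $C\ep^{d/2}$, and
$$
\omega(c)\ge\frac d2=\frac{2\ell+1}{2\ell+2}\binom{2\ell}{\ell}.
$$
Compare this with (\ref{rk}) and let $\ell\to\infty$. Already for $\ell=3$ we have $k\le27$ and $\omega(c)\ge35/2>k/2$.
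\end{proof}

\begin{remark}
The proof of the upper bound in 1) uses a finite number of derivatives, which depends on $\gamma$ and $d_1+d_2$. No fixed number $s\ge2$ suffices in all dimensions. Take non-overlapping cubes $Q_j\subset[0,1]^d$ of side $2^{-j}$, and divide $Q_j$ into cubes of side $\rho_j=2^{-j^2}$. In each small cube, with centre $a$, place a rescaled copy $\chi_a$ of a fixed bump function with $\chi_a(a)=1$. The cost
$$
c(x,y)=-\sum_j\rho_j^{s+1}\sum_{a\in Q_j}\chi_a(x)\chi_a(y)
$$
is of class $C^s$, and its mixed Hessian has rank at most one everywhere. By (\ref{two}), for $\ep=\rho_j^{s+1}/2$ different points $(a,a)$ with $a\in Q_j$ require different separable functions. Hence $\omega(c)\ge d/(s+1)$.
\end{remark}

The next theorem translates Theorem \ref{main} into statements about transportation. Its first two parts are counterparts of the two reduction theorems of \cite{KL}. Once the bound for $S(\ep)$ is known, the arguments are standard.

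\begin{theorem}\label{reduction}
Let $c$ be a cost of the form (\ref{cost}) of rank $k$. Let $n=S(\ep)$, so that $n\le\ep^{-k-o(1)}$ in general and $n\le C\ep^{-k/2}$ for constant rank. Let $f_i,g_i$ be the corresponding functions. Then the following holds for all $\mu,\nu$.
\begin{itemize}
\item[1)] The value of the $n$-dimensional concave problem
$$
\sup_{u\in\R^n}\Bigl(\int\min_i(f_i+u_i)\,d\mu+\int\min_i(g_i-u_i)\,d\nu\Bigr)
$$
lies between $K(\mu,\nu)$ and $K(\mu,\nu)+\ep$.
\item[2)] There is a mixture of at most $n$ product measures in $\Pi(\mu,\nu)$ whose cost is at most $K(\mu,\nu)+\ep$. If $\mu,\nu$ are atomless, there are Borel partitions $\{I_i\}_{i\le n}$ of $X$ and $\{J_i\}_{i\le n}$ of $Y$, with $\mu(I_i)=\nu(J_i)$, such that every coupling concentrated on $\bigcup_iI_i\times J_i$ has cost at most $K(\mu,\nu)+\ep$.
\item[3)] With $\mathrm{Ent}$ denoting relative entropy,
$$
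\inf_{\pi\in\Pi(\mu,\nu)}\Bigl(\int c\,d\pi+\ep\,\mathrm{Ent}(\pi\,|\,\mu\otimes\nu)\Bigr)\le K(\mu,\nu)+\ep(1+\log n).
$$
\item[4)] Let $\mu_N,\nu_N$ be the empirical measures of independent samples of size $N$. For every $b>\omega(c)$ with $b\ne2$,
$$
\mathbb E\,|K(\mu_N,\nu_N)-K(\mu,\nu)|\le C N^{-1/\max(b,2)},
$$
where $C$ does not depend on $\mu,\nu,N$.
\end{itemize}
\end{theorem}

\begin{proof}
1) Let $\tilde c$ be given by (\ref{sep}). The two integrands always add up to at most $\tilde c$. Conversely, if $\varphi(x)+\psi(y)\le\tilde c$ and $u_i=\sup(\varphi-f_i)$, then $\varphi\le f_i+u_i$ and $\psi\le g_i-u_i$. By Kantorovich duality, the supremum is the optimal value for the cost $\tilde c$, and $c\le\tilde c\le c+\ep$.

2) Let $\pi$ solve (\ref{MK}). Split $X\times Y$ into Borel sets $\Omega_i$ on which $\tilde c=f_i+g_i$, and let $\mu^i,\nu^i$ be the marginals of $\pi|_{\Omega_i}$. Since $c\le f_i+g_i$ everywhere, the coupling $\sum_{\pi(\Omega_i)>0}\mu^i\otimes\nu^i/\pi(\Omega_i)$ has cost at most
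\begin{equation}\label{blocks}
\sum_i\Bigl(\int f_i\,d\mu^i+\int g_i\,d\nu^i\Bigr)=\int\tilde c\,d\pi\le K(\mu,\nu)+\ep .
\end{equation}
The Dvoretzky--Wald--Wolfowitz theorem \cite{DWW} states that a finite measurable partition of unity can be replaced by the indicators of a partition without changing its integrals against finitely many given finite atomless measures. Applied to the densities $d\mu^i/d\mu$, it gives a partition with $\mu(I_i)=\pi(\Omega_i)$ and $\int_{I_i}f_i\,d\mu=\int f_i\,d\mu^i$. Choose $J_i$ in the same way. The cost of any coupling concentrated on $\bigcup_i I_i\times J_i$ is then bounded by (\ref{blocks}).

3) Under a mixture of $n$ products, $x$ and $y$ are conditionally independent given an index that takes $n$ values. Their mutual information is therefore at most $\log n$.

4) We may assume that $0\le c\le1$. By \cite[Theorem 2.2]{HSM}, the stated bound holds provided that the functions $\varphi=\inf_y(c(\cdot,y)-\psi(y))$ with $|\varphi|\le1$ have uniform $\ep$-nets of cardinality at most $\exp(C\ep^{-b})$.

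Normalize $\min f_i=0$, and put $u_i=\inf(g_i-\psi)$. Then $\varphi\le\min_i(f_i+u_i)\le\varphi+\ep\le2$ for $\ep\le1$. Thus $u_i\ge-1$, and replacing $u_i$ by $\min(u_i,2)$ does not change the minimum. Rounding the $u_i$ gives a $2\ep$-net of at most $(3/\ep+1)^{S(\ep)}$ functions. This is enough, since $b>\omega(c)$.
\end{proof}

\begin{remark}\label{sharp}
Dirac marginals show that no formula of the form 1) with fewer than $S(\ep)$ variables is valid for all $\mu,\nu$. So both exponents in Theorem \ref{main} are sharp for this reduction, in the sense stated there.

For 2) and 4), take the uniform measure $\mu$ on the ball $A$ of Lemma \ref{test}, and let $\nu$ be its image under $T^{-1}$. Then $K(\mu,\nu)=\int\varphi\,d\mu+\int\psi\,d\nu$. By comparison of volumes, $\int\min_i|x-a_i|^2d\mu\ge n^{-2/k}/C$ for any $n$ points $a_i$. By (\ref{detach}), every coupling that is a mixture of $n$ products thus exceeds the optimal cost by at least $n^{-2/k}/C$: take for $a_i$ the mean of $T$ in the $i$th product. Taking for $a_i$ the sample points from $\mu$ gives $\mathbb E\,K(\mu_N,\nu_N)-K(\mu,\nu)\ge N^{-2/k}/C$.

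Hence, for constant rank, the exponent in 2) is sharp, and so is the exponent in 4) when $k\ge4$. For non-constant rank we have determined these two exponents only up to a factor of two. We do not know whether $k/2$ is always the right value for them.
\end{remark}

\begin{example}
Consider Monge's cost $|x-y|$ for measures with disjoint compact supports in $\R^d$. By Example \ref{dist}, $C\ep^{-(d-1)/2}$ products suffice for an $\ep$-optimal plan. The empirical Kantorovich distance converges at the rate $N^{-1/2}$ for $d\le4$, and at the rate $N^{-2/(d-1)+o(1)}$ for $d\ge5$. The last exponent improves the general exponent $2/d$ for smooth costs. By Remark \ref{sharp}, it is the best one valid for all such measures.
\end{example}

We finish with the multi-marginal problem. Let the cost (\ref{cost}) be defined on $X_1\times\cdots\times X_m$, where each $X_\alpha\subset\R^{d_\alpha}$ is compact and is the closure of its interior. Define the sets $G_i$ as before. Let $k_\alpha$ be the largest rank of $H_\alpha(c_i)$ on $G_i$, over all $i$. Denote the optimal value for marginals $\mu_1,\ldots,\mu_m$ by $K$. In contrast to \cite{KL}, no relation between the number of functions and the number of marginals is needed.

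\begin{theorem}
For every $\gamma>0$ and all sufficiently small $\ep$, there are a number
$$
n\le\ep^{-(k_1+\cdots+k_m)/2-\gamma}
$$
and continuous functions $f_{i\alpha}$ with $c\le\min_{i\le n}\sum_\alpha f_{i\alpha}(x_\alpha)\le c+\ep$. Moreover,
\begin{itemize}
\item[1)] for all marginals,
$$
K\le\sup\Bigl\{\sum_\alpha\int\min_i(f_{i\alpha}+u_{i\alpha})\,d\mu_\alpha:\ \sum_\alpha u_{i\alpha}=0\ \text{ for all } i\Bigr\}\le K+\ep ;
$$
\item[2)] for atomless marginals there are Borel partitions $\{I_{i\alpha}\}_{i\le n}$ of the sets $X_\alpha$, with $\mu_\alpha(I_{i\alpha})$ independent of $\alpha$, such that every coupling concentrated on $\bigcup_iI_{i1}\times\cdots\times I_{im}$ has cost at most $K+\ep$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{products} and the extension (\ref{ext}) were established for all $m$. Applied to the pairs $(c_i,\overline{G_i})$, they give the functions $f_{i\alpha}$ exactly as in Theorem \ref{main}. Denote the resulting minimum by $\tilde c$.

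The integrands in 1) add up to at most $\tilde c$. Conversely, if $\sum\varphi_\alpha\le\tilde c$, the numbers $u_{i\alpha}=\sup(\varphi_\alpha-f_{i\alpha})$ satisfy $\sum_\alpha u_{i\alpha}\le0$. They can be increased so that each sum is zero, and then still $\varphi_\alpha\le\min_i(f_{i\alpha}+u_{i\alpha})$. By multi-marginal duality \cite{Ke}, the optimal value for $\tilde c$ is the supremum of $\sum\int\varphi_\alpha\,d\mu_\alpha$ over all such continuous $\varphi_\alpha$. This proves 1).

For 2), split an optimal plan into parts $\pi^i$ according to the index at which $\tilde c$ is attained, and let $\mu_\alpha^i$ be their marginals. By \cite{DWW}, there are partitions such that $\mu_\alpha|_{I_{i\alpha}}$ and $\mu^i_\alpha$ have the same mass and give the same integral to $f_{i\alpha}$. The cost of any coupling concentrated on the union of the products is then at most $\sum_{i,\alpha}\int f_{i\alpha}\,d\mu_\alpha^i\le K+\ep$.
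\end{proof}

\end{document}
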